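# A one-lemma proof of the completeness of decomposable theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** K. Djelloul proved that a consistent decomposable theory is complete, and that each of its formulas is equivalent to a Boolean combination of special existentially quantified conjunctions of atomic formulas. We derive both results from one short lemma. The original proofs remove the three quantifier blocks of a decomposition one after another. We read the blocks together as a parametrization, and choose a parameter that violates as few negative constraints as possible. When the underlying transformations are computable, the proof also computes Djelloul's solved form, without a rewriting system or a termination measure. The definition is the original one, with one convention that the original proofs use tacitly and that cannot be dropped: an empty middle block imposes no constraint.

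## 1 Introduction

Finite and infinite trees are the data of logic programming, and their first-order theories have long served as a test case for the elimination of quantifiers. A. Mal'cev (1971) treated locally free algebras. A. Colmerauer (1984) solved equations and disequations on finite and infinite trees. M. Maher (1988) gave complete axiomatizations of the algebras of finite, rational and infinite trees, and T. Dao (2000) designed a solver for arbitrary formulas on finite or infinite trees.

K. Djelloul (2007) drew from this work the class of *decomposable theories*. In such a theory, a quantified conjunction of atomic formulas splits into three nested blocks, governed by the quantifiers "at most one", "infinitely many" and "exactly one". His main results are that these theories are complete (Theorem 3.3.4), and that every formula is equivalent to true, to false, or to a Boolean combination of outer blocks having a free variable (Corollary 4.4.1).

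He gives two proofs. The shorter rests on nine preliminary statements. It moves the inner block under the negations, normalizes the negated formulas, removes the middle variables one at a time, and then distributes the outer block. The longer uses five rewriting rules, whose termination is proved by a lexicographic measure involving towers of exponentials.

Later papers enlarge the class or make the solver's output more explicit (Djelloul and Dao 2006; Djelloul 2009, 2010). We have not had access to their full texts, so our comparisons are with the two proofs above, the only ones we know. For particular theories of trees there are further solvers (Djelloul, Dao and Frühwirth 2008; Zaiser and Ong 2020) and a completeness proof by games (Carolillo et al. 2026).

Section 2 fixes notation. Section 3 recalls the definition and proves both main results, for consistent theories and with the convention of Remark 3.2.2. Section 4 deduces the solved form, and Section 5 gives an example. The proofs use no result from the papers cited.

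Our contribution is the one-step elimination of Property 3.3.1. It projects away the outer and inner blocks together and handles all the middle variables by one minimal choice. Three of its ingredients are Djelloul's and are proved again here: the case without negations (his Property 3.3.2), the choice of a value avoiding finitely many constraints (his Property 3.2.2), and the deletion of negated formulas that contain a middle variable (his rule (4)). Reading a solved system as a parametrization is classical in unification (Lassez, Maher and Marriott 1988). The final induction is the standard one, as in the Baur–Monk theorem for modules (Baur 1976).

## 2 Formal preliminaries

### 2.1 Theory

We fix a first-order language with equality and a consistent theory $T$. We write $T\models\varphi$ if $\varphi$ holds in every model of $T$ for all values of its free variables. The theory is *complete* if $T\models\varphi$ or $T\models\neg\varphi$ for every sentence $\varphi$.

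We say that $\varphi$ *reduces to* $\varphi'$ if $T\models\varphi\leftrightarrow\varphi'$ and every free variable of $\varphi'$ is free in $\varphi$. Reductions can be composed and can be applied to subformulas.

We identify formulas that differ only in the names of bound variables. We also identify conjunctions that differ only by order, repetition or conjuncts $\mathit{true}$. The empty conjunction is $\mathit{true}$, and $\varepsilon$ is the empty vector of variables.

### 2.2 Primitive positive formula

The formulas $\mathit{true}$ and $\mathit{false}$ count as atomic. An atomic formula is *flat* if it has one of the forms
$$\mathit{true},\quad \mathit{false},\quad x_0=x_1,\quad x_0=fx_1\dots x_n,\quad rx_1\dots x_n,$$
where the $x_i$ are variables. A set $A$ of conjunctions of atomic formulas is *$T$-closed* if it is closed under conjunction and every flat formula reduces to a member of $A$.

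A formula is *primitive positive* (pp) if it is built from atomic formulas by $\wedge$ and $\exists$. Naming its subterms by fresh variables and moving its quantifiers to the front gives a quantified conjunction of flat formulas. So if $A$ is $T$-closed, every pp formula reduces to some $\exists\bar v\,\alpha$ with $\alpha\in A$ and $\bar v$ fresh.

## 3 Decomposable theory

### 3.1 Three quantifiers

The formulas $\exists?\bar x\,\varphi$ and $\exists!\bar x\,\varphi$ say that at most one, respectively exactly one, value of the vector $\bar x$ satisfies $\varphi$.

Let $\Psi$ be a set of formulas $\psi(u)$ with no free variable other than $u$. We write $T\models\exists^{\Psi}_{\infty}z\,\varphi$ if the following holds in every model of $T$, for all values of the variables other than $z$: given finitely many members of $\Psi$, infinitely many values of $z$ satisfy $\varphi$ and none of these members.

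### 3.2 Decomposition

**Definition 3.2.1** (Djelloul 2007). The theory $T$ is *decomposable* if there are a set $\Psi$ as above, a $T$-closed set $A$, and sets $A'$, $A''$, $A'''$ of formulas $\exists\bar x\,\alpha$ with $\alpha\in A$, satisfying five conditions.

1. For $\alpha\in A$ and any formula $\chi$, the formula $\exists\bar x(\alpha\wedge\chi)$ reduces to a formula
$$\exists\bar x'\bigl(\alpha'\wedge\exists\bar x''(\alpha''\wedge\exists\bar x'''(\alpha'''\wedge\chi))\bigr) \tag{1}$$
whose *blocks* $\exists\bar x'\alpha'$, $\exists\bar x''\alpha''$, $\exists\bar x'''\alpha'''$ lie in $A'$, $A''$, $A'''$ respectively.
2. If $\theta=\exists\bar x'\alpha'$ lies in $A'$, then $T\models\exists?\bar x'\alpha'$. Moreover, for each free variable $y$ of $\theta$, either $T\models\exists?y\bar x'\,\alpha'$, or $T\models\theta\to\psi(y)$ for some $\psi\in\Psi$.
3. If $\exists\bar x''\alpha''$ lies in $A''$, then $T\models\exists^\Psi_\infty z\,\alpha''$ for each variable $z$ of $\bar x''$.
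4. If $\exists\bar x'''\alpha'''$ lies in $A'''$, then $T\models\exists!\bar x'''\alpha'''$.
5. Any sentence in $A'$ is $\exists\varepsilon\,\mathit{true}$ or $\exists\varepsilon\,\mathit{false}$.

**Remark 3.2.2.** When $\bar x''=\varepsilon$, we read condition 3 as $T\models\alpha''$. Thus $T\models\exists\bar x''\alpha''$ in all cases. Djelloul uses this tacitly when he deletes $\alpha''$ in his Property 3.3.2 and his rule (4), and $\alpha''$ is $\mathit{true}$ in all the examples he works out.

If condition 3 were vacuous for $\bar x''=\varepsilon$, the theorem would be false. Take the axiom $\forall x\forall y\,x=y$ in a language with a single $0$-ary relation symbol $p$. Let $A$ contain all conjunctions of atomic formulas. Each of them reduces to $\mathit{true}$, $\mathit{false}$ or $p$. Put these three formulas, prefixed by $\exists\varepsilon$, in $A''$. Let $A'=\{\exists\varepsilon\,\mathit{true}\}$, let $A'''$ consist of all $\exists\bar x\,\mathit{true}$, and let $\Psi=\{\mathit{false}\}$. The five conditions would then hold, although $p$ is undecided.

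### 3.3 Elimination and completeness

From now on $T$ is decomposable, and the sets of Definition 3.2.1 are fixed.

**Property 3.3.1.** *Let $\pi,\beta_1,\dots,\beta_n$ be pp formulas, with $n\ge0$. Then*
$$\varphi=\exists\bar x\,(\pi\wedge\neg\beta_1\wedge\dots\wedge\neg\beta_n)$$
*reduces to a formula $\theta_0\wedge\bigwedge_{j\in J}\neg\theta_j$, where $J\subseteq\{1,\dots,n\}$ and $\theta_0$ and the $\theta_j$ lie in $A'$.*

*Proof, first part: the formula.* By Section 2.2 and condition 1, $\varphi$ reduces to a formula (1) with $\chi=\bigwedge_j\neg\beta_j$. Rename the variables of the three blocks, throughout their scopes, to distinct fresh variables. Put $\theta_0=\exists\bar x'\alpha'$.

If $n=0$, conditions 3 and 4 show that (1) reduces to $\theta_0$. In particular, every pp formula reduces to a member of $A'$. For general $n$ we can therefore choose $\theta_1,\dots,\theta_n\in A'$ such that
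$$\exists\bar x'\bar x'''(\alpha'\wedge\alpha'''\wedge\beta_j)\quad\text{reduces to}\quad\theta_j. \tag{2}$$
Let $J$ be the set of $j\in\{1,\dots,n\}$ such that no variable of $\bar x''$ is free in $\theta_j$. Every free variable of $\theta_0\wedge\bigwedge_{j\in J}\neg\theta_j$ is then free in $\varphi$.

*Second part: the equivalence.* Fix a model of $T$ and values for the free variables of $\varphi$. If $\theta_0$ is false, both formulas are false. Otherwise give $\bar x'$ the only value that satisfies $\alpha'$ (condition 2).

Each value $c$ of $\bar x''$ determines exactly one value of $\bar x'''$ satisfying $\alpha'''$ (condition 4). These values of $\bar x'$ and $\bar x'''$ are the only possible witnesses in (2), so they make $\beta_j$ true exactly when $c$ satisfies $\theta_j$. Call $c$ *admissible* if it satisfies $\alpha''$. Then
$$\varphi\text{ holds}\iff\text{some admissible }c\text{ satisfies none of }\theta_1,\dots,\theta_n. \tag{3}$$
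The $\theta_j$ with $j\in J$ do not depend on $c$. It therefore suffices to find an admissible $c$ that falsifies all the others.

Admissible values exist by condition 3. Choose one that satisfies as few of $\theta_1,\dots,\theta_n$ as possible. Suppose that it satisfies some $\theta_j$ in which a variable $z$ of $\bar x''$ is free, and let $z$ alone vary. By condition 2, each $\theta_k$ in which $z$ is free either holds for at most one value of $z$, or implies $\psi_k(z)$ for some $\psi_k\in\Psi$. By condition 3, infinitely many values of $z$ preserve admissibility and falsify all these $\psi_k$. So one of these values falsifies every $\theta_k$ in which $z$ is free, including $\theta_j$. The other $\theta_k$ keep their truth values, which contradicts minimality. ∎

**Theorem 3.3.2.** *Let $T$ be a consistent decomposable theory. Every formula reduces to a Boolean combination of members of $A'$. Consequently, every formula reduces to $\mathit{true}$, to $\mathit{false}$, or to such a combination having a free variable, and $T$ is complete.*

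*Proof.* We use induction on formulas written with $\neg$, $\wedge$ and $\exists$. Atomic formulas are covered by Property 3.3.1 with $n=0$ and $\bar x=\varepsilon$. The cases of $\neg$ and $\wedge$ are immediate. For $\exists x\,\varphi$, put the Boolean combination obtained for $\varphi$ in disjunctive normal form and distribute $\exists x$ over the disjunction. In each disjunct the unnegated members of $A'$ together form a pp formula, so Property 3.3.1 applies.

If the resulting combination has no free variable, condition 5 shows that it evaluates to $\mathit{true}$ or $\mathit{false}$. This is the case for every sentence, since reduction creates no free variable. ∎

## 4 An algorithm for solving first-order formulas

### 4.1 Solved formula

**Definition 4.1.1** (Djelloul 2007). A *solved formula* has the form
$$\neg\exists\bar x'\Bigl(\alpha'\wedge\bigwedge_{i\in I}\neg\exists\bar y_i\,\gamma_i\Bigr),$$
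where $I$ is finite and:

- $\exists\bar x'\alpha'$ and all the $\exists\bar y_i\gamma_i$ lie in $A'$;
- $\alpha'$ is not $\mathit{false}$, and no $\gamma_i$ is $\mathit{true}$ or $\mathit{false}$;
- the bound variables are distinct from each other and from the free variables.

### 4.2 Resolution by recursion

**Corollary 4.2.1.** *In a consistent decomposable theory, every formula $\varphi$ reduces to a conjunction of solved formulas, which is $\mathit{true}$ or $\neg\mathit{true}$ if $\varphi$ is a sentence. This conjunction is computable whenever the decompositions (1) and the reductions of flat formulas to $A$ are computable.*

*Proof.* Apply Theorem 3.3.2 to $\neg\varphi$ and pass to disjunctive normal form. By the case $n=0$ of Property 3.3.1, the unnegated part of each disjunct reduces to one member of $A'$. Each disjunct now has the form
$$(\exists\bar x'\alpha')\wedge\bigwedge_i\neg\exists\bar y_i\,\gamma_i.$$
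Delete the disjunct if $\alpha'$ is $\mathit{false}$ or some $\gamma_i$ is $\mathit{true}$. In the remaining disjuncts, delete the conjuncts whose $\gamma_i$ is $\mathit{false}$, rename the bound variables apart, and extend the scope of $\exists\bar x'$ to the whole disjunct. Negating the disjunction gives a conjunction of solved formulas.

If $\varphi$ is a sentence, condition 5 forces every surviving disjunct to be $\exists\varepsilon\,\mathit{true}$. The conjunction is then empty or is $\neg\mathit{true}$.

The construction in Theorem 3.3.2 is a recursion on subformulas, so it terminates. Each use of Property 3.3.1 requires $n+1$ decompositions and an inspection of free variables. The minimal value $c$ serves only in the verification and is never computed. ∎

## 5 An example in the theory of finite or infinite trees

Djelloul (2007, Section 5) shows that Maher's theory of finite or infinite trees over infinitely many function symbols is decomposable. With $f$ binary and $g$ unary, consider
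$$\exists sxy\,\bigl(v=gs\wedge x=fys\wedge\neg(x=w)\wedge\neg\exists u\,(x=fuu)\wedge\neg\exists u\,(x=fuw)\bigr).$$
The blocks are $\exists s\,(v=gs)$, $\exists y\,\mathit{true}$ and $\exists x\,(x=fys)$, so the parameter is $y$. Projecting away $s$ and $x$ as in (2), we may take
$$\theta_1=\exists s\,(v=gs\wedge w=fys),\qquad\theta_2=(v=gy),\qquad\theta_3=(v=gw).$$
The variable $y$ is free in $\theta_1$ and $\theta_2$, so $J=\{3\}$. The formula reduces to
$$(\exists s\;v=gs)\wedge\neg(v=gw).$$

## 6 Discussion and conclusion

Completeness, the Boolean normal form and the solved form all follow from Property 3.3.1. Since the outer and inner blocks disappear in the same projection, we need no distribution laws for $\exists?$ and $\exists!$, and the result already consists of members of $A'$. The minimal choice replaces the successive elimination of the middle variables. Recursion on subformulas replaces the working formulas and the proofs of correctness and termination of the five rules. We make no claim about those particular rules or about running time.

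The proof also says what the elimination produces. Suppose that the blocks in condition 1 are chosen independently of $\chi$, as in the three theories worked out by Djelloul. Taking $\chi=\mathit{true}$ shows that $\theta_0$ is equivalent to $\exists\bar x\,\pi$. Taking $\chi=\beta_j$ and arguing as for (3) shows that $\exists\bar x(\pi\wedge\beta_j)$ holds exactly when $\theta_0$ holds and some admissible $c$ satisfies $\theta_j$. For $j\in J$ this is just $\theta_j$, which implies $\theta_0$ and does not depend on $c$. Hence
$$T\models\exists\bar x\Bigl(\pi\wedge\bigwedge_{j=1}^n\neg\beta_j\Bigr)\leftrightarrow\Bigl((\exists\bar x\,\pi)\wedge\bigwedge_{j\in J}\neg\exists\bar x\,(\pi\wedge\beta_j)\Bigr).$$
In such a theory, eliminating a quantifier amounts to projecting each negated constraint together with $\pi$ and discarding some of the results.

## References

Baur, W. 1976. Elimination of quantifiers for modules. *Israel Journal of Mathematics* 25, 64–70.

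Carolillo, D., Jia, Y., Khoussainov, B. and Sklinos, R. 2026. Model theory of term algebras revisited. arXiv:2602.01819.

Colmerauer, A. 1984. Equations and inequations on finite and infinite trees. In *Proceedings of the International Conference on Fifth Generation Computer Systems*, 85–99.

Dao, T. 2000. *Résolution de contraintes du premier ordre dans la théorie des arbres finis ou infinis.* Thesis, Université de la Méditerranée.

Djelloul, K. 2007. Decomposable theories. *Theory and Practice of Logic Programming* 7(5). Statement numbers refer to arXiv:cs/0607065.

Djelloul, K. 2009. A full first-order constraint solver for decomposable theories. *Annals of Mathematics and Artificial Intelligence* 56(1), 43–64.

Djelloul, K. 2010. From decomposable to residual theories. HAL, hal-00474385.

Djelloul, K. and Dao, T. 2006. Extension into trees of first order theories. In *Artificial Intelligence and Symbolic Computation*, Springer. doi:10.1007/11856290_7.

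Djelloul, K., Dao, T. and Frühwirth, T. 2008. Theory of finite or infinite trees revisited. *Theory and Practice of Logic Programming* 8(4). arXiv:0706.4323.

Lassez, J.-L., Maher, M. and Marriott, K. 1988. Unification revisited. In *Foundations of Deductive Databases and Logic Programming*, Morgan Kaufmann, 587–625.

Maher, M. 1988. Complete axiomatizations of the algebras of finite, rational and infinite trees. In *Proceedings of the Third Symposium on Logic in Computer Science*, 348–357.

Mal'cev, A. 1971. Axiomatizable classes of locally free algebras of various types. In *The Metamathematics of Algebraic Systems*, North-Holland, 262–281.

Zaiser, F. and Ong, C.-H. L. 2020. The extended theory of trees and algebraic (co)datatypes. arXiv:2005.06659.
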